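\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\policyrule}{\par\noindent\rule{\textwidth}{0.4pt}\par}
\allowdisplaybreaks

\title{The Square-Root Barrier in Inventory Placement, Personalization, and Fulfillment:\\ Hard Under Logit Choice, Breakable Without Random Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online retailer places inventory in warehouses, personalizes assortments, and selects the warehouse that ships each order. Arrivals are independent over time and have known distributions. Suppose that every warehouse has room for $\kappa$ units per product and every product has a supply of $\kappa$ units per warehouse. Fadin, El Housni, and Topaloglu (2026) give policies whose relative loss decays like $1/\sqrt{\kappa}$. This rate is unavoidable when policies are compared with a fluid relaxation. We ask whether it is unavoidable when efficient policies are compared with the optimal policy. The answer depends on whether customers substitute at random.

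If every customer type has either independent demand or deterministic choices, we give, for each fixed $\kappa$, a randomized polynomial-time algorithm with ratio $1-O(\log\kappa/\kappa)$. The guarantee allows non-stationary arrivals, arbitrary profits, and any number of products, warehouses, and types. The exponent of the running time grows with $\kappa$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the rate is optimal up to the logarithm. The same guarantee holds against the optimal online policy in edge-weighted online Bayesian matching with capacities at least $\kappa$.

Under the multinomial logit model, there is an absolute constant $a>0$ such that, for every $\kappa$, no polynomial-time algorithm has ratio $1-a/\sqrt{\kappa}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even with stationary arrivals, one warehouse, and fixed inventories. The ratio $1-1/\sqrt{\kappa}$ is achievable under every weakly substitutable choice model with an assortment oracle.
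\end{abstract}

\section{Introduction}\label{sec:intro}

A retailer with a network of warehouses makes three linked decisions. Before the season, it divides the supply of each product among warehouses of limited capacity. During the season, it selects an assortment for each arriving customer. After a purchase, it selects a warehouse from which to ship. \citet{fadin2026} formulate this joint placement, personalization, and fulfillment problem, abbreviated \textsf{PPF}, with profits that depend on the product, the customer type, and the warehouse.

Their asymptotic guarantees are governed by one number. Consider $n$ products, $L$ warehouses, and $m$ customer types. Call an instance \emph{$\kappa$-ample} if every warehouse capacity is at least $\kappa n$ and every product supply is at least $\kappa L$. On such instances, \citet{fadin2026} obtain the ratio $1-2/\sqrt{\kappa}$ for stationary arrivals and $1-2\sqrt{m/\kappa}$ for non-stationary arrivals. Square-root guarantees of this kind have been the standard in revenue management since \citet{gallego1994}.

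These guarantees are proved against a fluid relaxation, and against that benchmark the square root cannot be improved. A product with $\kappa$ units and Poisson demand of mean $\kappa$ loses order $\sqrt{\kappa}$ sales under every policy. However, the optimal policy also suffers this loss, so the example does not tell us what a better algorithm could gain. We study the best rate at which a polynomial-time algorithm can approach the \emph{optimal expected profit}, uniformly over all $\kappa$-ample instances.

\paragraph{Fundamental challenges.}
An algorithm that beats the square root has to respond to demand fluctuations almost as well as a dynamic program with exponentially many states. Neither the fluid bound nor the hindsight bound is accurate enough to certify this. Moreover, independent rounding of fractional decisions creates a square-root error of its own.

A hardness proof faces the opposite difficulty. Multiplying the inventories of a hard instance tends to make it fractional, and hence easy. Padding a hard instance with easy demand gives a gap of order $1/\kappa$ only. A gap of order $1/\sqrt{\kappa}$ requires a combinatorial problem encoded in the fluctuations themselves.

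\subsection{Our Contributions}

We determine the optimal rate in two regimes, shown in Table~\ref{tab:main}. An instance has \emph{no random substitution} if each customer type either demands each product independently of which other products are offered, or chooses deterministically. The second case allows substitution, provided that the retailer can predict it. The other regime is that of the multinomial logit (MNL) model and of general choice models.

\begin{table}[htbp]
\centering
\caption{Approximation ratios for $\kappa$-ample instances of \textsf{PPF}.}
\label{tab:main}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
\textbf{Choice model} & \textbf{Achievable} & \textbf{Not achievable}\\
\midrule
No random substitution & $1-(2\log_2\kappa+11)/\kappa$ & $1-a/\kappa$\\
MNL, or general & $1-1/\sqrt{\kappa}$ & $1-a/\sqrt{\kappa}$\\
\bottomrule
\end{tabular}

\medskip
\begin{minipage}{0.9\textwidth}\footnotesize
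Running times are polynomial for each fixed $\kappa$. The algorithms allow non-stationary arrivals. The impossibility results hold for stationary arrivals and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Here $a>0$ is an absolute constant, and ``general'' means weakly substitutable with an assortment oracle.
\end{minipage}
\end{table}

\paragraph{Comparison to prior work.}
To our knowledge, all previous guarantees that are uniform over instances have a loss of order at least $1/\sqrt{\kappa}$, even for fulfillment alone with fixed inventories. The first row improves this rate almost quadratically. The second row shows that the dependence on $\kappa$ in the asymptotic guarantees of \citet{fadin2026} is optimal among all efficient algorithms, whichever benchmark is used to analyze them.

\paragraph{A square-root guarantee under general choice (Section~\ref{sec:general}).}
We first remove the dependence on $m$ from the non-stationary guarantee. This is a short application of the acceptance rule of \citet{alaei2014}, and it supplies the baseline for our two main results.

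\paragraph{A near-linear rate without random substitution (Section~\ref{sec:fast}).}
We approximate the best fractional online policy by simulating a number of greedy policies that depends only on $\kappa$. Each one prices inventory using forecasts of what its predecessors will consume. We then round the average online through a tournament, in which matches are decided by exchanging bits of random strings. The rounding needs only $O(\log\kappa)$ units of safety stock per product and warehouse. The result also applies to fixed inventories. Its running time has exponent $O(\kappa^6)$, so it settles a complexity question and is not a practical method.

\paragraph{A square-root barrier under MNL (Section~\ref{sec:hard}).}
We reduce from graph coloring. Each vertex is a customer type, and substitution makes the retailer choose a third of the season in which to sell ordinary items to that type. The type's demand leaves some items with a surplus of order $\sqrt{\kappa}$. Neighboring types will buy the surplus at a discount, but the discount pays only after the surplus is known. Adjacent types should therefore be served in different thirds of the season.

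\subsection{Related Literature}

\citet{bai2025} study stocking and personalization in one warehouse, and obtain a constant factor under MNL and a cube-root rate under general choice. \citet{sun2025} improve the MNL constant. \citet{feldman2026} reduce the one-warehouse problem to its static counterpart at a constant-factor loss. \citet{epstein2024} give constant factors for placement followed by online matching. We do not improve these constants for small $\kappa$.

Another literature fixes the customer types and lets the horizon grow. Regret can then stay bounded \citep{jasin2012,bumpensanti2020,vera2021}, and a recent preprint treats MNL choice \citep{mnlregret2026}. Bounds of this kind depend on the instance. \citet{arlotto2019} show that regret against hindsight grows when a customer type becomes rare. Our reduction also uses a rare demand stream, but its conclusion is computational and concerns the optimal online policy.

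For online matching with capacities $\kappa$, the ratio against the fluid or hindsight benchmark is $1-\Theta(1/\sqrt{\kappa})$ \citep{hajiaghayi2007,alaei2012}. \citet{papadimitriou2021} propose comparing with the optimal online policy instead, and prove that some constant ratio is PSPACE-hard for unit capacities. \citet{braverman2025} achieve $0.678$ in that setting. Theorem~\ref{thm:fast} shows that, for large capacities, this change of benchmark improves the exponent of the rate.

Our algorithm builds on two earlier ideas. Recursive simulation of a few iterations of an optimization method appears in \citet{chen2018} for optimal stopping and in \citet{cetin2025} for online packing, with additive guarantees. We need a multiplicative guarantee, with no bound on degrees or profits, and with the placement as a decision. Our rounding combines the reduction of fair scheduling to edge orientation \citep{ajtai1998} with the idea of a balancing walk that preserves its own distribution \citep{liu2022}.

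\subsection{Outline}

Section~\ref{sec:form} states the model, and Section~\ref{sec:general} gives the baseline guarantee. Sections~\ref{sec:fast} and~\ref{sec:hard} prove the two main results. Section~\ref{sec:concl} lists the questions that remain.

\section{Problem Formulation}\label{sec:form}

We use the model of \citet{fadin2026}. There are products $i\in\{1,\dots,n\}$, warehouses $\ell\in\{1,\dots,L\}$, and types $j\in\{1,\dots,m\}$. The retailer first selects an integer placement $c=(c_i^\ell)$ with $\sum_i c_i^\ell\le K^\ell$ and $\sum_\ell c_i^\ell\le C_i$. In each period $t=1,\dots,T$, independently, at most one customer arrives. She has type $j$ with probability $\lambda_{jt}$, and we write $\tau_j=\sum_t\lambda_{jt}$. Arrivals are \emph{stationary} if $\lambda_{jt}$ does not depend on $t$.

The retailer sees the type and offers a set $S$ of products that are in stock. The customer buys $i\in S$ with probability $\phi_{ij}(S)$. Shipping this product from warehouse $\ell$ uses one unit there and earns $r_{ij}^\ell$. We write $\OPT$ for the largest expected profit over all placements and online policies.

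Choice is \emph{weakly substitutable}: $\phi_{ij}(S)\ge\phi_{ij}(S')$ whenever $i\in S\subseteq S'$. We can evaluate $\phi$, and an \emph{assortment oracle} maximizes $\sum_i\rho_i\phi_{ij}(S)$ over $S$ for any given rewards $\rho$. Under MNL, $\phi_{ij}(S)=v_{ij}/(1+\sum_{i'\in S}v_{i'j})$. A type has \emph{independent demand} if $\phi_{ij}(S)=\phi_{ij}(\{i\})$ for all $S\ni i$. It is \emph{deterministic} if all its choice probabilities are $0$ or $1$. An instance has no random substitution if every type is of one of these two kinds.

\paragraph{Budgets.}
Let $\mathcal{E}$ be the set of product-warehouse \emph{pairs} $e=(i,\ell)$. Each capacity or supply constraint is a \emph{budget}
\[
c(B):=\sum_{e\in B}c_e\le K_B
\]
on a set $B\subseteq\mathcal{E}$. For a positive integer $\kappa$, an instance is $\kappa$-ample if $K_B\ge\kappa|B|$ for every budget. This agrees with the definition in Section~\ref{sec:intro}.

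The notation also covers the problem with a \emph{fixed placement}. We delete the pairs without stock and give each remaining pair its own budget. Such an instance is $\kappa$-ample if every positive inventory is at least $\kappa$.

We discard infinite budgets and add the harmless budgets $c_e\le T+\kappa$. Let $\mathcal{P}$ be the polytope of real vectors $c\ge0$ that satisfy all budgets. It contains the all-ones vector.

\paragraph{Computation.}
The horizon $T$ is given in unary. A \emph{$\beta$-approximation} is a randomized algorithm that computes a feasible placement and every online decision in polynomial time, and earns at least $\beta\,\OPT$ in expectation.

Our reductions show that it is NP-hard to distinguish $\OPT\ge X$ from $\OPT\le(1-2\zeta)X$. In each of them, $1/\zeta$ and the ratio of the largest realized profit to $X$ are polynomially bounded. Repeated simulation of a $(1-\zeta)$-approximation would distinguish the two cases, so no such approximation exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

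\section{A Square-Root Guarantee Under a General Choice Model}\label{sec:general}

\begin{theorem}\label{thm:general}
Under a weakly substitutable choice model with an assortment oracle, there is a $(1-1/\sqrt{\kappa})$-approximation for $\kappa$-ample instances. Arrivals may be non-stationary, and the placement may be fixed or optimized.
\end{theorem}

The proof uses the following form of the rule of \citet{alaei2014}. We reproduce the argument in Appendix~\ref{app:rule}.

\begin{lemma}\label{lem:rule}
In each period $t$, a seller first declares itself open or closed. If open, it makes one sale with probability $p_t$, regardless of the past. For every $\gamma\in(0,1)$, there is an efficiently computable randomized rule, depending only on the period and the number of past sales, that is open with probability exactly $\gamma$ in each period and never makes more than $\gamma\sum_tp_t+1/(1-\gamma)$ sales.
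\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume $\kappa>1$ and let $\gamma=1-1/\sqrt\kappa$. The fluid relaxation maximizes $\sum_{i,j,\ell}r_{ij}^\ell y_{ij}^\ell$ over $w,y\ge0$ subject to
\[
\sum_Sw_j(S)=\tau_j,\qquad
\sum_\ell y_{ij}^\ell\le\sum_S\phi_{ij}(S)w_j(S),\qquad
\sum_{(i,\ell)\in B}\sum_jy_{ij}^\ell\le K_B .
\]
It bounds $\OPT$ from above and can be solved with the oracle \citep[Sections 3.1 and 4.1]{fadin2026}. Take an optimal solution and put $y_e=\sum_jy_{ij}^\ell$ for $e=(i,\ell)$. Stock $\lfloor\gamma y_e+\sqrt\kappa\rfloor$ units at $e$. This uses at most $\gamma K_B+\sqrt\kappa\,|B|\le K_B$ of each budget.

Each pair runs Lemma~\ref{lem:rule} with $p_t=\sum_j\lambda_{jt}y_{ij}^\ell/\tau_j$. For a customer of type $j$, let $\bar\phi_{ij}=\sum_S\phi_{ij}(S)w_j(S)/\tau_j$. For each product $i$, preselect warehouse $\ell$ with probability $y_{ij}^\ell/(\tau_j\bar\phi_{ij})$, and no warehouse with the remaining probability. Call $i$ available if its preselected pair is open.

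By weak substitutability, we can efficiently sample a subset of the available products under which each available product $i$ is bought with probability exactly $\bar\phi_{ij}$. This is Lemma 6.1 of \citet{fadin2026}, which follows from \citet{feng2024}. Offer this subset and ship from the preselected warehouse. An open pair then sells with probability $p_t$, whatever the past, so Lemma~\ref{lem:rule} applies and the stock suffices. The expected sales of pair $(i,\ell)$ to type $j$ are $\gamma y_{ij}^\ell$.
\end{proof}

\section{A Near-Linear Rate Without Random Substitution}\label{sec:fast}

\begin{theorem}\label{thm:fast}
For every fixed $\kappa$, there is a $\bigl(1-(2\log_2\kappa+11)/\kappa\bigr)$-approximation for $\kappa$-ample instances with no random substitution. Arrivals may be non-stationary, and the placement may be fixed or optimized. On inputs of size $I$, the running time is $(\kappa I)^{O(\kappa^6)}$.
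\end{theorem}

With one product, a fixed placement, and customers who always buy, the problem is edge-weighted online Bayesian matching. Theorem~\ref{thm:fast} therefore covers that problem whenever all capacities are at least $\kappa$. For the joint problem, the rate is optimal up to the logarithm, as we prove in Appendix~\ref{app:linear}.

\begin{theorem}\label{thm:linear}
There is an absolute constant $a>0$ such that, for every $\kappa$, the $\kappa$-ample instances of \textup{\textsf{PPF}} with one product, deterministic types, and stationary arrivals admit no $(1-a/\kappa)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

For the rest of this section, we assume that the ratio in Theorem~\ref{thm:fast} is positive. In particular, $\kappa>16$.

\subsection{The Request Model}

In the \emph{request model}, an independent request $\xi_t$ is observed in each period. It has a profit $r_e(\xi_t)\ge0$ for each pair $e$, and may be assigned to at most one pair that has stock.

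For a deterministic type $j$, the request is $j$ itself, and it can use any product $i$ with $\phi_{ij}(\{i\})=1$. By weak substitutability, this type never buys any other product. For a type with independent demand, the request is $(j,i)$ with probability $\phi_{ij}(\{i\})$, and it can use only product $i$. In all other cases the request is null. Unusable and unprofitable pairs receive profit zero, and our policy never assigns a request to them.

The request model has the same optimal value as the original problem. Seeing the request cannot hurt. Conversely, any policy for the request model can be implemented as follows. For a deterministic type, offer only the assigned product. For a type with independent demand, fix the policy's random bits for the period and compute its response to each possible request. Offer the products for which it would make an assignment. A purchase reveals the request. If there is no purchase, draw the request from its conditional distribution. Requests, decisions, and profits then have the same joint law as in the request model.

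\subsection{Bounding the Profits}\label{sec:scale}

We first give each pair a profit scale. Let $\tau_\xi>0$ be the expected number of requests equal to $\xi$. Consider the fluid relaxation with all budgets divided by $\kappa^2$:
\begin{equation}\label{eq:small}
\max_{y\ge0}\Bigl\{\sum_{\xi,e}r_e(\xi)y_{\xi e}\;:\;
\sum_ey_{\xi e}\le\tau_\xi\ \ \forall\xi,\qquad
\sum_{e\in B}\sum_\xi y_{\xi e}\le K_B/\kappa^2\ \ \forall B\Bigr\}.
\end{equation}
Take an optimal solution $y$ that is supported on positive profits, and optimal dual variables $z_\xi,\alpha_B\ge0$. Define
\[
U_e=\sum_{B\ni e}\alpha_B,\qquad
\Lambda=\sum_B\alpha_BK_B,\qquad
Z=\sum_\xi\tau_\xi z_\xi,\qquad
f_e(\xi)=\frac{y_{\xi e}}{\tau_\xi},\qquad
y_e=\sum_\xi y_{\xi e}.
\]
The \emph{net profit} of an assignment is $g_e(\xi)=(r_e(\xi)-z_\xi)^+$. Fix an optimal placement $c^*$ and a deterministic optimal policy. Let $x^*_{te}$ be its assignment indicators and $G^*$ its expected net profit.

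\begin{lemma}\label{lem:scale}
The following statements hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $g_e(\xi)\le U_e$ for all $e$ and $\xi$, and $\OPT\le Z+G^*$.
\item $\sum_eU_ec_e\le\Lambda\le2\kappa^2\,\OPT$ for every $c\in\mathcal{P}$.
\item If $z_\xi>0$, then $\sum_ef_e(\xi)=1$. If $f_e(\xi)>0$, then $r_e(\xi)\ge z_\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the dual constraints $z_\xi+U_e\ge r_e(\xi)$ and from $r_e(\xi)\le z_\xi+g_e(\xi)$. Part (iii) is complementary slackness.

For (ii), we have $\sum_eU_ec_e=\sum_B\alpha_Bc(B)\le\Lambda$. The value of \eqref{eq:small} is $Z+\Lambda/\kappa^2$. We can earn half of this value by routing requests according to $f$ and running Lemma~\ref{lem:rule} with $\gamma=1/2$ at every pair. The required stock $\lfloor y_e/2+2\rfloor$ satisfies all budgets. Hence $\Lambda/\kappa^2\le2\,\OPT$.
\end{proof}

\subsection{A Fractional Policy for a Given Placement}

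A \emph{fractional policy} selects numbers $x_{te}\ge0$ online, with $\sum_ex_{te}\le1$. Its \emph{load} on $e$ is $\sum_tx_{te}$. Fix $c\in\mathcal{P}$ and set
\[
\eta=\frac1{12\kappa^3},\qquad Q=\eta^{-2},\qquad W=(2T/\eta)^2,\qquad
b_e=\lfloor c_e\rfloor+1,\qquad s_e=\frac{\eta U_e}{b_e}.
\]
Pairs with $U_e=0$ have no net profit and are ignored in this subsection.

The policy averages $Q$ virtual greedy policies, called \emph{rounds}. Round $k$ has terminal prices $\nu^k_e$, which depend on the earlier rounds over the whole horizon. It cannot observe these prices online, so it forecasts them.

\policyrule
\noindent\textbf{Policy 1: Averaged Greedy Policy}
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Terminal prices:} Let $\nu_e^1=0$. If round $k$ assigns $n_e^k$ requests to $e$ over the horizon, let $\nu_e^{k+1}$ be the projection of $\nu_e^k+s_e(n_e^k-b_e)$ onto $[0,U_e]$.
\item \textbf{Execution:} In period $t$, do the following for $k=1,\dots,Q$.
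\begin{enumerate}
\item \textbf{Forecast.} Keep the requests and the random bits of rounds $1,\dots,k-1$ through period $t$. Simulate these rounds to the end of the horizon $W$ times, with fresh requests and fresh random bits. Let $\hat\nu^k_{te}$ be the average of the $W$ resulting values of $\nu_e^k$.
\item \textbf{Assign.} Let $n^k_{te}$ be the number of requests that round $k$ assigned to $e$ before period $t$. Round $k$ assigns $\xi_t$ to a pair with the largest score
\[
g_e(\xi_t)-\hat\nu_{te}^k-s_e(n^k_{te}+1),
\]
provided that this score is positive. Let $x_{te}^k$ be the assignment indicator.
\end{enumerate}
\item \textbf{Output:} Let $x_{te}=\frac1Q\sum_kx_{te}^k$, reduced if necessary to keep the load on $e$ at most $b_e$.
\end{itemize}
\policyrule
\medskip

Running $k$ rounds over a horizon costs at most $1+WT$ runs of $k-1$ rounds, plus polynomial overhead. The total time is therefore $(\kappa I)^{O(Q)}$.

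The surcharge $s_e(n_{te}^k+1)$ is the reason that $Q$ can be independent of the instance. It cancels the quadratic error term of the price update. To state the guarantee, define
\[
\mu_e^k=\nu_e^k+s_e(n_e^k+1),\qquad \mu_e=\frac1Q\sum_k\mu_e^k ,
\]
with $\mu_e=0$ for ignored pairs. Assignments require a positive score, so $s_en_e^k\le U_e$. Hence $0\le\mu_e\le3U_e$.

\begin{lemma}\label{lem:inner}
The expected net profit of Policy 1 is at least $G^*-\E[\mu]\cdot(c^*-c)-5\eta\Lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal{F}_t$ contain all requests and random bits through period $t$. The price $\nu^k$ depends only on the requests and on the bits of earlier rounds. Given these through period $t$, the $W$ simulated values are independent, lie in $[0,U_e]$, and have mean $\E[\nu_e^k\mid\mathcal{F}_t]$. Therefore
\[
\E\max_e\bigl|\hat\nu_{te}^k-\E[\nu_e^k\mid\mathcal{F}_t]\bigr|
\le\sum_e\frac{U_e}{\sqrt W}\le\frac{\eta\Lambda}{2T}.
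\]

In each period, the decision of round $k$ has at least the score of the decision $x_t^*$, where making no assignment has score zero. Sum this inequality over $t$ and take expectations. Replacing forecasts by conditional expectations costs at most $\eta\Lambda$ in total. Both decisions are $\mathcal{F}_t$-measurable, so we may then replace $\E[\nu_e^k\mid\mathcal{F}_t]$ by $\nu_e^k$. Let $G^k$ be the net profit of round $k$. Since $\sum_tx_{te}^*\le c_e^*$ and $n_{te}^k\le n_e^k$, we obtain
\begin{equation}\label{eq:greedy}
\E\Bigl[G^k-\sum_e\Bigl(\nu_e^kn_e^k+\frac{s_e}2n_e^k(n_e^k+1)\Bigr)\Bigr]
\ge G^*-\E[\mu^k]\cdot c^*-\eta\Lambda .
\end{equation}
We have $\mu^k\cdot c^*\le\mu^k\cdot(c^*-c)+\mu^k\cdot b$. Moreover, $b_e\ge1$ gives
\[
\tfrac12n_e^k(n_e^k+1)-b_e(n_e^k+1)\ge\tfrac12(n_e^k-b_e)^2-\tfrac32b_e^2 .
\]
Thus \eqref{eq:greedy} implies
\begin{equation}\label{eq:round}
\E[G^k]\ge G^*-\E[\mu^k]\cdot(c^*-c)+\sum_e\E[A_e^k]-\frac{3\eta}2\sum_eU_eb_e-\eta\Lambda,
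\end{equation}
where $A_e^k=\nu_e^k(n_e^k-b_e)+\frac{s_e}2(n_e^k-b_e)^2$.

For every $u\in[0,U_e]$, on every sample path, the price update satisfies
\[
(\nu_e^{k+1}-u)^2\le(\nu_e^k-u)^2+2s_e\bigl(A_e^k-u(n_e^k-b_e)\bigr).
\]
Let $\bar n_e=\frac1Q\sum_kn_e^k$. Sum over $k$, and take $u=U_e$ if $\bar n_e>b_e$ and $u=0$ otherwise. This yields
\[
\frac1Q\sum_kA_e^k\ge U_e(\bar n_e-b_e)^+-\frac{U_e^2}{2s_eQ}
=U_e(\bar n_e-b_e)^+-\frac\eta2U_eb_e .
\]
The output step removes a load of $(\bar n_e-b_e)^+$ from $e$, which costs at most $U_e(\bar n_e-b_e)^+$ in net profit. Averaging \eqref{eq:round} over $k$ therefore shows that the expected net profit is at least
\[
G^*-\E[\mu]\cdot(c^*-c)-2\eta\sum_eU_eb_e-\eta\Lambda .
\]
Finally, $b_e\le c_e+1$ and Lemma~\ref{lem:scale}(ii) give $\sum_eU_eb_e\le2\Lambda$.
\end{proof}

\subsection{Choosing the Placement}

Lemma~\ref{lem:inner} lets us use $\mu$ as a stochastic gradient for the placement.

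\begin{lemma}\label{lem:fractional}
In time $(\kappa I)^{O(\kappa^6)}$, we can compute a random vector $\bar b$ before the horizon and run a fractional policy with the following properties. The load on each pair $e$ is always at most $\bar b_e$. For every budget, $\bar b(B)\le(1+3/\kappa)K_B$. The expected profit is at least $(1-2/\kappa)\OPT$.
\end{lemma}

\begin{proof}
\emph{Net profit.} If $\Lambda=0$, then $G^*=0$, and we take $c=0$ and $x=0$. Otherwise, set
\[
D=(T+\kappa)|\mathcal{E}|,\qquad M=(5D/\eta)^2,\qquad h=\frac{D}{3\Lambda\sqrt M}.
\]
For $q=1,\dots,M$, let $c^{(q)}$ be the Euclidean projection of $h\sum_{q'<q}\mu^{(q')}$ onto $\mathcal{P}$. Here $\mu^{(q)}$ is the vector $\mu$ from one fresh simulated run of Policy 1 with placement $c^{(q)}$.

The regret bound for gradient ascent with lazy projections \citep[Chapter 2]{shalev2012} states that, for every sequence of vectors,
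\[
\sum_q\mu^{(q)}\cdot(c^*-c^{(q)})\le\frac{\|c^*\|_2^2}{2h}+h\sum_q\|\mu^{(q)}\|_2^2 .
\]
Since $\|c^*\|_2\le D$ and $\|\mu^{(q)}\|_2\le3\Lambda$, the right side is at most $\frac92D\Lambda\sqrt M\le\eta\Lambda M$. Choose $c$ uniformly among the $c^{(q)}$, and run Policy 1 on the real requests. By Lemma~\ref{lem:inner}, its decisions $x$ have expected net profit at least
\[
G^*-6\eta\Lambda\ge G^*-\OPT/\kappa .
\]

\emph{The remaining profit.} Call $e$ \emph{blocked} in period $t$ if $\sum_{t'<t}f_e(\xi_{t'})>\kappa y_e$. This event is independent of $\xi_t$, and by Markov's inequality it has probability at most $1/\kappa$. Our final fractional decisions are
\[
\bar x_{te}=x_{te}+\Bigl(1-\sum_{e'}x_{te'}\Bigr)f_e(\xi_t)\,\one\{e\text{ is not blocked}\}.
\]
Policy 1 uses only pairs with positive net profit, for which $r_e(\xi)=g_e(\xi)+z_\xi$. Together with Lemma~\ref{lem:scale}(iii), this gives
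\[
\sum_er_e(\xi_t)\bar x_{te}\ge\sum_eg_e(\xi_t)x_{te}+z_{\xi_t}\Bigl(1-\sum_{e\text{ blocked}}f_e(\xi_t)\Bigr).
\]
The expected profit is thus at least $G^*-\OPT/\kappa+(1-1/\kappa)Z\ge(1-2/\kappa)\OPT$.

The load on $e$ is at most $\bar b_e:=c_e+\kappa y_e+2$. For every budget,
\[
\bar b(B)\le K_B+K_B/\kappa+2|B|\le(1+3/\kappa)K_B.\qedhere
\]
\end{proof}

\subsection{Online Rounding}

Consider a fixed sequence of fractional decisions $x_{te}$, revealed online, whose loads are at most given numbers $b_e$. Let $k=\lceil2\log_2\kappa\rceil$ and $b_e'=(1+1/\kappa)b_e+1$. A \emph{symbol} is either a pair or a blank.

\policyrule
\noindent\textbf{Policy 2: Tournament Rounding}
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Initialization:} For each level $1,\dots,k$, create a table that gives every symbol an independent uniform string of $k$ bits. The tables persist over the horizon.
\item \textbf{Execution:} In period $t$:
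\begin{enumerate}
\item \textbf{Draw.} Draw $2^k$ independent symbols. Each equals $e$ with probability $x_{te}$ and is blank with the remaining probability. Replace a draw of $e$ by a blank unless it is among the first $\lfloor2^kb_e'\rfloor$ draws of $e$ in the horizon.
\item \textbf{Play.} Run a knockout tournament with $k$ levels and a fixed bracket. If two equal symbols meet, that symbol advances. Otherwise, compare their strings in the table of the current level. If the strings agree, a blank advances. If they differ, exchange their bits at the first differing position. The symbol whose bit changes from $0$ to $1$ wins and advances.
\item \textbf{Assign.} Assign the request to the last remaining symbol, unless it is blank.
\end{enumerate}
\end{itemize}
\policyrule

\begin{lemma}\label{lem:rounding}
Policy 2 never assigns more than $b_e'+k$ requests to $e$. It assigns request $t$ to $e$ with probability at least $(1-2/\kappa)x_{te}$.
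\end{lemma}

\begin{proof}
\emph{Load.} Fix a level and a pair $e$. Over the horizon, the number of wins of $e$ minus its number of losses equals the change in the number of ones in its string. This difference is at most $k$. A match of $e$ with itself turns two copies into one, and a tie advances no copy. Hence, if $J$ copies of $e$ enter the level, at most $(J+k)/2$ leave it. At most $2^kb_e'$ copies enter the first level, so at most $b_e'+k$ leave the last.

\emph{Probability.} The number of draws of $e$ that precede a given draw is independent of that draw. Its mean and variance are at most $2^kb_e$. A replacement requires this number to exceed $2^kb_e'-1$, and hence to exceed its mean by more than $2^k(b_e/\kappa+1/2)$. By Chebyshev's inequality, this has probability at most
\[
\frac{b_e}{2^k(b_e/\kappa+1/2)^2}\le\frac\kappa{2^{k+1}}\le\frac1{2\kappa}.
\]

Next, fix a level and condition on the entire sequence of matches that it receives. This sequence depends only on the draws and on the tables of lower levels. For two given symbols, the exchange of bits is an involution on the set of tables. The table of the level is therefore uniform before every match. In a match between distinct symbols, each wins with probability $(1-2^{-k})/2$.

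It follows that each level multiplies the expected number of copies of $e$ in the tournament of period $t$ by at least $(1-2^{-k})/2$. The assignment probability is thus at least
\[
\Bigl(1-\frac1{2\kappa}\Bigr)(1-2^{-k})^kx_{te}\ge\Bigl(1-\frac2\kappa\Bigr)x_{te},
\]
where we use $k2^{-k}\le(2\log_2\kappa+1)/\kappa^2\le1/\kappa$.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:fast}}

Let $\delta=(k+6)/\kappa<1$. Multiply the decisions of Lemma~\ref{lem:fractional} by $1-\delta$, and round them by Policy 2 with load bounds $(1-\delta)\bar b_e$. The fractional policy never looks at the rounded decisions. We may therefore condition on its requests and random bits when applying Lemma~\ref{lem:rounding}.

By that lemma, it suffices to stock
\[
\hat c_e=\bigl\lfloor(1+1/\kappa)(1-\delta)\bar b_e+k+1\bigr\rfloor
\]
units at $e$. This placement is feasible, because
\[
\frac{\hat c(B)}{K_B}\le\Bigl(1+\frac1\kappa\Bigr)\Bigl(1+\frac3\kappa\Bigr)(1-\delta)+\frac{k+1}\kappa
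\le1+\frac5\kappa-\delta+\frac{k+1}\kappa=1 .
\]
The expected profit is at least $(1-2/\kappa)^2(1-\delta)\OPT\ge(1-(k+10)/\kappa)\OPT$. Since $k\le2\log_2\kappa+1$, the theorem follows.\qed

\section{A Square-Root Barrier Under the MNL Choice Model}\label{sec:hard}

Section~\ref{sec:fast} relies on the retailer being able to act as if it saw each request before deciding. Under MNL, the decision comes first. The next theorem shows that the faster rate is then out of reach.

\begin{theorem}\label{thm:hard}
There is an absolute constant $a>0$ such that, for every $\kappa$, the $\kappa$-ample MNL instances with stationary arrivals admit no $(1-a/\sqrt\kappa)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds in each of the following settings:
\begin{enumerate}[label=(\alph*),nosep]
\item one warehouse and a fixed placement;
\item one warehouse, with supply constraints only;
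\item a constant number of products, with capacity constraints only.
\end{enumerate}
\end{theorem}

As elsewhere in the paper, profits may depend on the customer type. We reduce from the following problem.

\begin{theorem}[\citealp{feige2002}]\label{thm:color}
There is a constant $\epsilon\in(0,1)$ for which it is NP-hard to distinguish $5$-regular graphs that are $3$-colorable from $5$-regular graphs in which every $3$-coloring leaves at least an $\epsilon$ fraction of the edges monochromatic.
\end{theorem}

\subsection{Instance Construction}

Take $\epsilon$ rational, and let $\Poi(x)$ denote a Poisson variable with mean $x$. Fix a rational $p_0$ with $0<p_0\le\frac12\inf_c\Prob(\Poi(c)<c)$, and set
\[
\delta=\frac1{\lceil100/\epsilon\rceil},\qquad
\eta=\frac{p_0\epsilon}{100},\qquad
R=\lceil\eta^{-2}\rceil,\qquad
q=\inf_c\Prob\bigl(\Poi(\delta c)\ge\delta c+\sqrt{2c/\eta}\,\bigr).
\]
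Both infima range over the positive integers. They are positive, because every term is positive and the terms have positive limits by the central limit theorem. Fix a rational $\theta$ with $0<\theta\le\min\{\epsilon/20,q/4\}$. All these constants are absolute.

Let $(V,E)$ be a $5$-regular graph and $c$ a positive integer, and put $d=\eta\lceil\sqrt c\,\rceil\le c$. Let $H$ be a multiple of $1/\delta$, which we will take to be a sufficiently large polynomial in $|V|$ and $c$. We write $o(1)$ for any quantity bounded in absolute value by a fixed polynomial in $|V|$ and $c$ divided by $\sqrt H$.

There is one warehouse, and there are $T=3H|V|$ periods. In each period, the customer type is a uniformly random vertex. There are two kinds of products.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Items.} Each edge $\{u,v\}$ gives two arcs, $(u,v)$ and $(v,u)$. The arc $(u,v)$ has $R$ items, each with inventory $c$. For type $u$, such an item has MNL weight $c/H$ and profit $1$. For type $v$, it has weight $d/H$ and profit $\theta$.
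\item \textbf{Blockers.} Each vertex $u$ has one blocker, with inventory $2H$. For type $u$, it has weight $H^2$ and profit $\rho=10Rc/H$.
\end{itemize}
All other weights are zero. For each type, the item weights sum to at most $\rho$. The realized profit never exceeds $2H\rho|V|+2Rc|E|=10Rc|E|$.

\subsection{Preliminary Lemmas}

We analyze a \emph{simplified model}. A customer who is offered her blocker buys it and nothing else. A visit in which her blocker is not offered is called \emph{active}. In an active visit, the customer is \emph{interested} in each item independently, with probability equal to its weight. She buys every offered item in which she is interested.

\begin{lemma}\label{lem:simple}
The optimal expected profits of the MNL instance and of the simplified model differ by $o(1)$.
\end{lemma}

\begin{proof}
Take $H$ large enough that $\rho\le1$. If the blocker is offered, the two purchase distributions are within total variation distance $2/H^2$. Otherwise, let $w\le\rho$ be the total weight offered. Both models give probability at least $1-w$ to no purchase. Both give probability at least $v(1-w)$ to buying only a given offered item of weight $v$. Their distance is therefore at most $w^2$.

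Any policy can thus be coupled across the two models, with failure probability at most $T(\rho^2+2/H^2)$. Multiplying this probability by $10Rc|E|$ gives $o(1)$.
\end{proof}

Next, consider one item of the arc $(u,v)$. Let $X_1,\dots,X_H$ indicate interest in the item during $H$ active visits of $u$, and let $D=\sum_hX_h$. Let $M$ be the number of interests during $H$ active visits of $v$. These are independent binomial variables with means $c$ and $d$. Define
\[
p=\Prob(D<c),\qquad \pi_h=\Prob(D\ge c\mid X_1,\dots,X_h).
\]
Call the item \emph{cheap} if $\pi_h<\theta$ for some $0\le h\le H$. Call it \emph{early} if this happens for some $h\le(1-\delta)H$.

\begin{lemma}\label{lem:item}
If $H/c^3$ exceeds a suitable absolute constant, then $p\ge p_0$ and
\[
\E\min\{(c-D)^+,M\}\ge(p-\eta)d,\qquad
\Prob(\text{cheap})\le\frac p{1-\theta},\qquad
\Prob(\text{early})\le\eta .
\]
\end{lemma}

\begin{proof}
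A sum of at most $H$ of the $X_h$ is within total variation distance $c^2/H$ of the Poisson variable with the same mean. Hence $p\ge p_0$. Also, every value of $D$ has probability at most $(2\pi c)^{-1/2}+c^2/H\le c^{-1/2}$. It follows that $\Prob(c-D\ge k)\ge p-(k-1)/\sqrt c$ for $k\ge1$, and so
\[
\E\min\{(c-D)^+,M\}
\ge\sum_{k\ge1}\Bigl(p-\frac{k-1}{\sqrt c}\Bigr)\Prob(M\ge k)
\ge pd-\frac{d^2}{2\sqrt c}\ge(p-\eta)d .
\]
The second bound is Doob's maximal inequality for the nonnegative martingale $1-\pi_h$, whose mean is $p$.

For the third bound, let $h_0=(1-\delta)H$. By Chebyshev's inequality, with probability at least $1-\eta/2$ we have
\[
X_1+\dots+X_{h_0}\ge(1-\delta)c-\sqrt{2c/\eta}.
\]
In that case $\pi_{h_0}\ge q-c^2/H\ge2\theta$. On the other hand, stop the martingale when it first falls below $\theta$. Markov's inequality then shows that an early item has $\pi_{h_0}<2\theta$ with conditional probability at least $1/2$. Therefore $\Prob(\text{early})\le\eta$.
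\end{proof}

Define a base profit and a profit scale for discounted sales by
\[
\Pi=2H\rho|V|+2R|E|\,\E\min\{c,D\},\qquad \Delta=\theta dR|E| .
\]

\subsection{Colorable Graphs}

\begin{lemma}\label{lem:yes}
If the graph is $3$-colorable, some policy earns at least $\Pi+(p-\eta)\Delta-o(1)$ in the simplified model.
\end{lemma}

\begin{proof}
Identify the three colors with the three thirds of the horizon. Outside its own third, type $u$ is offered its blocker while stock lasts. Within its own third, the first $H$ customers of type $u$ are offered all in-stock items of the arcs $(u,v)$. They are also offered all in-stock items of those arcs $(v,u)$ for which $v$ has an earlier color. Further customers in that third are offered nothing.

Add fictitious customers, if necessary, so that each type has $H$ customers in its own third and $2H$ outside it. The expected number added is at most $3\sqrt H$ per type. A fictitious blocker customer adds a profit of $\rho$. Any other fictitious customer has at most $\rho$ interests in expectation, and each interest adds at most $1$ to the profit. The total expected increase is $o(1)$.

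With these customers, every blocker sells out and each item earns $\min\{c,D\}$ at full profit. For each edge, exactly one arc points from the earlier color to the later one. Each item of that arc earns a further $\theta\min\{(c-D)^+,M\}$. Lemma~\ref{lem:item} completes the proof.
\end{proof}

\subsection{Graphs That Are Far From Colorable}

\begin{lemma}\label{lem:no}
If every $3$-coloring has at least $\epsilon|E|$ monochromatic edges, every policy earns at most $\Pi+(p-12\eta)\Delta+o(1)$ in the simplified model.
\end{lemma}

\begin{proof}
Sample all interests in advance, indexing those of type $u$ by the number of its active visit. The variables $D$ and $\pi_h$ of each item are then defined regardless of the policy. Call the first $H$ active visits of each type its \emph{main visits}.

\medskip\noindent\emph{Step 1: Blockers and excess visits.}
Suppose that type $u$ arrives $n_u$ times and has $a_u$ active visits. Its blocker sales are $n_u-a_u\le2H$. The number of blocker sales plus the number of active visits that are not main visits is
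\[
n_u-\min\{a_u,H\}\le2H+(n_u-3H)^+ .
\]
Each such visit has conditional expected profit at most $\rho$, and $\E(n_u-3H)^+\le\sqrt{3H}$. Together, these visits earn at most $2H\rho|V|+o(1)$.

\medskip\noindent\emph{Step 2: One item.}
Consider an item of the arc $(u,v)$, and let $Y$ be its sales to $v$ in main visits. Its sales to $u$ in main visits are at most $\min\{D,c-Y\}$. Its profit from main visits is therefore at most
\begin{equation}\label{eq:item}
\min\{c,D\}+Y\bigl(\theta-\one\{D\ge c\}\bigr).
\end{equation}
Let $h_u(t)$ be the number of main visits of $u$ through period $t$. Given everything that has happened through period $t$, the probability that $D\ge c$ is $\pi_{h_u(t)}$. A sale to $v$ in that period thus contributes $\theta-\pi_{h_u(t)}$ in conditional expectation to the second term of \eqref{eq:item}. In a main visit of $v$, interest in the item has probability $d/H$, independently of the past. The expectation of the second term is consequently at most
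\begin{equation}\label{eq:count}
\frac{\theta d}H\;\E\,\bigl|\{t:\ t\text{ is a main visit of }v\text{ and }\pi_{h_u(t)}<\theta\}\bigr| .
\end{equation}

Let $t_u$ be the period of the $(1-\delta)H$-th active visit of $u$, with $t_u=T$ if there is none. Let $N_{uv}$ be the number of main visits of $v$ after $t_u$. The set in \eqref{eq:count} has size at most
\[
H\,\one\{\text{early}\}+N_{uv}\one\{\text{cheap}\}.
\]

The policy can correlate $N_{uv}$ with the demand for an item, which is why each arc has $R$ items. These items are cheap independently, so the fraction that are cheap has standard deviation at most $1/(2\sqrt R)\le\eta/2$. Since $0\le N_{uv}\le H$, Lemma~\ref{lem:item} shows that the sum of \eqref{eq:count} over the items of the arc is at most
\begin{equation}\label{eq:arc}
\theta dR\Bigl(\frac{3\eta}2+\frac p{1-\theta}\cdot\frac{\E N_{uv}}H\Bigr).
\end{equation}

\medskip\noindent\emph{Step 3: Reading off a coloring.}
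Call the arrivals \emph{regular} if, for every $u$ and $t$, the number of arrivals of $u$ through period $t$ is within $\delta H/2$ of $t/|V|$. By Kolmogorov's inequality, regularity fails with probability at most $12|V|/(\delta^2H)=o(1)$.

On a regular path, $t_u>T/4$ for every $u$, because $3H/4+\delta H/2<(1-\delta)H$. Color $u$ according to whether $t_u$ lies in $(T/4,T/2]$, $(T/2,3T/4]$, or $(3T/4,T]$.

Consider an edge $\{u,v\}$ with $t_u\le t_v$. Type $u$ has at most $\delta H$ main visits after $t_u$. Hence $N_{vu}\le\delta H$ and $N_{uv}+N_{vu}\le(1+\delta)H$. If the edge is monochromatic, then $v$ has at most $(3/4+\delta)H$ arrivals in $(t_u,t_v]$ and at most $\delta H$ main visits after $t_v$. In that case $N_{uv}+N_{vu}\le(3/4+3\delta)H$.

At least an $\epsilon$ fraction of the edges are monochromatic. On every regular path, therefore,
\begin{equation}\label{eq:color}
\frac1{H|E|}\sum_{\{u,v\}\in E}(N_{uv}+N_{vu})\le1+\delta-\epsilon\Bigl(\frac14-2\delta\Bigr)\le1-\frac\epsilon5 .
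\end{equation}

\medskip\noindent\emph{Step 4: Summation.}
The choice of $\theta$ gives $(1-\epsilon/5)/(1-\theta)\le1-3\epsilon/20$, and the choice of $\eta$ gives $3p\epsilon/20\ge15\eta$. By \eqref{eq:color}, the sum of \eqref{eq:arc} over all arcs is at most $(3\eta+p-15\eta)\Delta+o(1)$. Step 1 and the first term of \eqref{eq:item} contribute at most $\Pi+o(1)$.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:hard}}

Choose $H$ polynomially large, so that the $o(1)$ terms in Lemmas~\ref{lem:simple}, \ref{lem:yes}, and~\ref{lem:no} are each at most $\eta\Delta/4$. Let $X=\Pi+(p-3\eta/2)\Delta$. This number can be computed in polynomial time, and $8Rc|E|\le X\le10Rc|E|$.

In the first case of Theorem~\ref{thm:color}, we have $\OPT\ge X$. In the second case,
\[
\OPT\le X-10\eta\Delta\le\Bigl(1-\frac{\theta\eta^2}{\sqrt c}\Bigr)X .
\]
Taking $c=\kappa$ proves (a). For (b), let the supplies equal the inventories above. It is optimal to stock everything, so the optimal value is unchanged.

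For (c), give each item and each blocker its own warehouse, with capacity equal to its inventory. Each type considers $10R+1$ of these objects, so each object shares a type with at most $20R$ others. We can therefore label the objects greedily with $n=20R+1$ product names, so that the objects considered by any one type have distinct names.

A type's weight for a product is its weight for the object of that name that it considers, and zero if there is none. The profit is the original profit when the product ships from that object's warehouse, and zero otherwise. Supplies are unlimited.

Sales at zero profit are never useful. Indeed, the value function is nondecreasing in inventory, so such a sale has nonpositive net profit in the Bellman equation. By weak substitutability, dropping all products with nonpositive net profit cannot lower the value of an assortment. It is thus optimal to fill each warehouse with its own product, and the optimal value is again unchanged. Taking $c=n\kappa$ makes the instance $\kappa$-ample. All three parts hold with $a=\theta\eta^2/(2\sqrt{20R+1})$.\qed

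\medskip\noindent\textbf{Remark.}
The reduction runs in time polynomial in $c$. Its profits lie in $[0,1]$, and its additive gap has order $|V|\sqrt c$. Taking $c$ to be a large power of $|V|$ shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has regret against the optimal policy bounded by a polynomial in $n$, $m$, and $\log T$ on all stationary one-warehouse MNL instances with profits in $[0,1]$.

\section{Conclusion}\label{sec:concl}

The square-root rate has a different status in the two regimes that we studied. Without random substitution, it comes from the benchmark: for each fixed $\kappa$, a polynomial-time algorithm loses only a fraction $O(\log\kappa/\kappa)$ of the optimal profit. Under MNL, it is a computational limit unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for stationary arrivals and fixed inventories.

Three questions remain. First, we do not know whether the rate in Theorem~\ref{thm:fast} can be attained in time polynomial in $\kappa$ as well as in the input size. Second, Theorems~\ref{thm:fast} and~\ref{thm:linear} differ by a logarithm, which enters only through the rounding. Third, our MNL reduction sells each item at two profit levels. It would be interesting to know whether the barrier persists for stationary arrivals and fixed inventories when profits depend only on the product.

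\appendix

\section{Proof of Lemma~\ref{lem:rule}}\label{app:rule}

Let $F_t$ be the distribution function of the number $Y_t$ of sales before period $t$. Let $w_t$ be the smallest integer with $F_t(w_t)\ge\gamma$. The rule is open if $Y_t<w_t$ and closed if $Y_t>w_t$. If $Y_t=w_t$, it randomizes so that the total probability of being open is $\gamma$. Writing $G_t=\min\{F_t,\gamma\}$, we have
\[
F_{t+1}(w)=F_t(w)-p_t\bigl(G_t(w)-G_t(w-1)\bigr).
\]
This recursion computes the rule.

We claim that $G_t(w-1)\le\gamma F_t(w)$ for all integers $w$. The claim holds for $t=1$. Suppose that it holds for $t$. If $F_t(w-1)\ge\gamma$, the claim gives $F_t(w)=1$. The recursion then gives $F_{t+1}(w)=1$, and the inequality persists. If $F_t(w-1)<\gamma$, then
\begin{align*}
F_{t+1}(w-1)&=(1-p_t)F_t(w-1)+p_tF_t(w-2)\\
&\le\gamma\bigl((1-p_t)F_t(w)+p_tF_t(w-1)\bigr)\le\gamma F_{t+1}(w).
\end{align*}
This proves the claim.

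It follows that $F_t(w_t-k)\le\gamma^k$ for all $k\ge1$. Therefore
\[
w_t-\E Y_t\le\sum_{k\ge1}F_t(w_t-k)\le\frac\gamma{1-\gamma}.
\]
A sale in period $t$ brings the total to at most $w_t+1$, and $\E Y_t\le\gamma\sum_{t'}p_{t'}$. The bound on sales follows.\qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Let $(V,E)$ be a cubic graph whose smallest vertex cover has size $\mathrm{vc}$. For some constant $\epsilon'>0$, it is NP-hard, given the graph and a number $k\le|V|$, to distinguish $\mathrm{vc}\le k$ from $\mathrm{vc}\ge k+\epsilon'|V|$ \citep{alimonti2000}.

Create one warehouse per vertex and one central warehouse, all with unlimited capacity. There is one product, with supply $C=\kappa(|V|+1)$, and there are $T=8C$ periods. Every customer buys the product if it is offered.

In each period, a bulk customer arrives with probability $1/2$. She yields profit $1$ from the central warehouse. Each edge is a further type, which arrives with probability $1/(T|E|^2)$ and yields profit $2|E|^2$ from the warehouse of either endpoint. All other profits are zero.

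Suppose that the vertex warehouses holding stock form the set $S$, and that $S$ leaves $s$ edges uncovered. Bulk customers earn at most $C-|S|$, and each covered edge earns at most $2$ in expectation. Since $\mathrm{vc}\le|S|+s$, we obtain
\[
\OPT\le C+2|E|-\mathrm{vc}.
\]

Conversely, place one unit at each vertex of a smallest cover and the rest at the center. The first edge customer can always be served. Such a customer arrives with probability at least $1/|E|-1/(2|E|^2)$, which earns at least $2|E|-1$ in expectation. The number $Y$ of bulk customers has mean $4C$ and variance $2C$. By Chebyshev's inequality, $\E(C-Y)^+\le C\,\Prob(Y<C)\le2/9$. Hence
\[
\OPT\ge C+2|E|-\mathrm{vc}-2 .
\]
The two cases differ in optimal profit by at least $\epsilon'|V|-2$, while $C+2|E|\le5\kappa|V|$. For all sufficiently large graphs, the relative gap is at least $\epsilon'/(10\kappa)$. The theorem follows with $a=\epsilon'/20$.\qed

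\end{document}
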